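\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage[left=30mm,top=20mm,right=25mm,bottom=25mm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\pp}{\mathscr{P}}
\newcommand{\vv}{\mathscr{V}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\rd}{{\rr^d}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}

\title{Exponential stabilization of the non-local continuity equation: barycentric laws and a test by finitely many particles}
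\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-local continuity equation in $\pp_2(\rd)$ with a Lipschitz vector field and a compact set of controls. A target that can be stabilized from a whole neighborhood is necessarily a Dirac mass. If the field is differentiable at the target, we prove that randomized controllers that read only the barycenter have, in mean square, the same supremum of local exponential rates as feedbacks that read the whole measure. If the field is also confining at infinity, local exponential stabilizability is equivalent to exponential controllability of the nearby measures supported by at most $d+1$ points, uniformly in their weights. The number $d+1$ is optimal. For $d\ge2$, randomization cannot in general be avoided.
\end{abstract}

\section{Introduction}

We consider two questions about the controlled non-local continuity equation
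\[
\partial_t m_t+\div\big(f(x,m_t,u)m_t\big)=0 .
\]
How much of the probability measure $m_t$ does a stabilizing controller have to observe? And how many particles does it take to decide whether such a controller exists?

The equation describes a population of identical interacting agents that receive a common signal $u$. In models of crowds, swarms or opinions, one can usually measure a few averages of the population, but not its whole distribution.

In finite dimensions, Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} obtained stabilizing sample-and-hold feedbacks from the extremal shift rule~\cite{KS}. Volkov~\cite{Volkov} transferred their notion of s-stabilization to the Wasserstein space. His sufficient condition is the existence of a control-Lyapunov pair on that space, and his feedback uses the entire measure. Lyapunov functions of measures are also the main tool in~\cite{AV,CPRT}, while~\cite{PR} deals with stabilization around a trajectory. For equations with diffusion, spectral methods give local feedbacks of finite rank~\cite{KMP1,KMP2}. Without diffusion, the linearized equation does not even determine local stability. Indeed, a measure close to the target may have a small mass far away, and this mass moves in the full nonlinear field.

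We answer both questions for local exponential stabilization. The target has to be a Dirac mass, and we assume that $f$ is differentiable there. The results are as follows.
\begin{enumerate}
\item It suffices to observe the barycenter at periodic instants and to choose the control for the next period at random. This does not lower the supremum of the achievable rates (Theorem~\ref{thm:bary}).
\item If $f$ is confining at infinity, stabilizability is decided by the measures supported by at most $d+1$ points, with arbitrary weights. If $f$ is asymptotically linear at infinity, $2d+1$ points suffice. In both cases we obtain a necessary and sufficient condition in terms of ordinary differential equations (Theorem~\ref{thm:test}).
\end{enumerate}
The number $d+1$ cannot be lowered. For $d\ge2$, there is a stabilizable system on which every deterministic controller that observes only the barycenter fails. We do not treat rates slower than exponential, and we do not claim that $2d+1$ is optimal.

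Several ingredients come from earlier work. The separation of the mean from the fluctuations is standard in linear mean-field control~\cite{Yong}, and a related decomposition is used for atomic steady states in~\cite{FR}. For switched linear systems, the difference between state-dependent and state-independent switching is discussed in~\cite{SG}. Stabilization of linear systems by noise was studied in~\cite{ACW}. Bena\"im and Strickler~\cite{BS} showed, for randomly switched vector fields with a common zero, that contraction near the zero and its accessibility imply convergence. Lemma~\ref{lmm:suff} uses this mechanism. To our knowledge, neither of the two equivalences above has been stated before.

Section~\ref{sec:prelim} fixes the notation and shows that the target is a Dirac mass.

Section~\ref{sec:shift} adapts the construction of~\cite{CLSS} in order to pass between feedbacks and open-loop controls with an arbitrarily small loss of rate.

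In Section~\ref{sec:red}, we derive the system that replaces the linearization. It is affine in the barycenter and nonlinear in the fluctuations.

Sections~\ref{sec:bary} and~\ref{sec:test} contain the two main theorems.

Section~\ref{sec:global} gives global consequences for dissipative fields and for particles without interaction. Section~\ref{sec:ex} collects the examples.

\section{Preliminaries}\label{sec:prelim}
\subsection{General notions}

Throughout the paper,
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis of $\rd$;
\item for matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm;
\item $\pp(K)$ is the set of Borel probabilities on $K$ with the narrow topology;
\item $\pp_2(\rd)$ consists of the probabilities with finite second moment and carries the Wasserstein distance $W_2$;
\item $X\sharp m$ is the image of $m$ under the map $X$;
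\item $\bar m\triangleq\int x\,m(dx)$ is the barycenter of $m$;
\item $\vs(m)\triangleq W_2(m,\delta_0)$, so that $\vs(m)^2=|\bar m|^2+\int|x-\bar m|^2\,m(dx)$;
\item $\ball_R\triangleq\{m\in\pp_2(\rd):\vs(m)\le R\}$ for $R\in(0,\infty]$.
\end{itemize}

We need a classical form of the minimax theorem, cf.~\cite{Fan}.

\begin{lmm}\label{lmm:minimax}
Let $\mathscr H$ be a family of continuous functions on a non-empty compact metric space $K$. If every finite convex combination of elements of $\mathscr H$ has minimum at most $c$, then there is $\PP\in\pp(K)$ with $\int h\,d\PP\le c$ for all $h\in\mathscr H$.
\end{lmm}

\begin{proof}
Since $\pp(K)$ is compact, it is enough to treat a finite family $h_1,\dots,h_n$. The vectors $(\int h_j\,d\PP)_{j=1}^n$ form a compact convex set. Suppose that it misses $(-\infty,c]^n$. A strictly separating functional can then be chosen with non-negative coefficients of sum one. It yields a convex combination whose minimum exceeds $c$.
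\end{proof}

\subsection{Non-local continuity equation}

Let $U$ be a compact metric space and $f:\rd\times\pp_2(\rd)\times U\to\rd$. We study the problem
\begin{equation}\label{eq:sys}
\partial_t m_t+\div\big(f(x,m_t,u)m_t\big)=0,\qquad m_0=m_*\in\pp_2(\rd).
\end{equation}
The following hypothesis of~\cite{Volkov} is in force everywhere.

\begin{ass}\label{ass:lip}
The field $f$ is continuous in $u$, and there is $L>0$ such that, for all values of the arguments,
\[
|f(x,\mu,u)-f(y,\nu,u)|\le L\big(|x-y|+W_2(\mu,\nu)\big).
\]
\end{ass}

\begin{dfn}\mbox{}
\begin{itemize}
\item A \emph{program} on $[0,T]$ is a relaxed control, that is, a measurable map $t\mapsto v_t\in\pp(U)$. We write $h(v_t)\triangleq\int h(u)\,v_t(du)$. The set $\vv_T$ of programs is compact and metrizable for the narrow convergence of the measures $dt\,v_t(du)$, see~\cite{Warga}. The same is true of the set $\vv_\infty$ of programs on $[0,\infty)$, with convergence on bounded intervals.
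\item The \emph{trajectory} generated by $m_*$ and $v$ is $m_t=X_t\sharp m_*$, where
\begin{equation}\label{eq:char}
\dot X_t(x)=f\big(X_t(x),X_t\sharp m_*,v_t\big),\qquad X_0(x)=x.
\end{equation}
\item A \emph{feedback} is any map $k:\pp_2(\rd)\to U$. For a partition $\theta=\{0=t_0<t_1<\dots\}$ with $t_i\to\infty$, the \emph{$\theta$-trajectory} is obtained by applying the control $k(m_{t_i})$ on $[t_i,t_{i+1})$.
\end{itemize}
\end{dfn}

If $U$ is a convex subset of a Euclidean space and $f$ is affine in $u$, programs can be replaced by ordinary measurable controls.

\begin{rmk}
For a square integrable random vector $\xi$, put $F(\xi,u)=f(\xi,\operatorname{Law}\xi,u)$. As a map with values in $L^2$, it is $2L$-Lipschitz in $\xi$ and continuous in $u$. Thus~\eqref{eq:char} is a well-posed differential equation in a Hilbert space, with speed bounded on bounded sets. If $\xi_t$ is its solution for $v$ and $v^n\to v$, then $\int_0^t[F(\xi_s,v^n_s)-F(\xi_s,v_s)]\,ds\to0$ locally uniformly in $t$. By Gronwall's inequality, $m_t$ and $X_t(x)$ depend continuously on $(x,m_*,v)$, locally uniformly in $t$. The same holds for the finite-dimensional systems below.
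\end{rmk}

It is well known that a Lipschitz flow cannot split an atom, see, e.g.,~\cite{PR}. This determines the possible targets.

\begin{prp}
If every measure in a neighborhood of $\hat m$ can be brought arbitrarily close to $\hat m$ by programs, then $\hat m$ is a Dirac mass.
\end{prp}

\begin{proof}
Let $a=\hat m(\{x_0\})$ be the largest mass of a point, possibly zero. Suppose that $a<1$. For small $\eps$, the measure $(1-\eps)\hat m+\eps\delta_{x_0}$ lies in the neighborhood and has an atom of mass $a'>a$. All its images have an atom of mass at least $a'$. The measures with this property form a closed set, which does not contain $\hat m$.
\end{proof}

In particular, only Dirac masses are s-stabilizable in the sense of~\cite{Volkov}. From now on, the target is $\delta_0$. We work with the exponential version of that notion.

\begin{dfn}
Let $\lambda>0$ and $R\in(0,\infty]$.
\begin{itemize}
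\item A feedback is \emph{s-stabilizing with rate $\lambda$ on $\ball_R$} if there is $C\ge1$ with the following property. For every $r>0$ and every finite $R'\le R$, there is $h>0$ such that all $\theta$-trajectories with $m_*\in\ball_{R'}$ and steps $t_{i+1}-t_i\le h$ satisfy
\[
\vs(m_t)\le Ce^{-\lambda t}\vs(m_*)+r,\qquad t\ge0.
\]
We say \emph{locally} if this holds for some $R$, and \emph{globally} if $R=\infty$.
\item A set $\mathscr M\subseteq\pp_2(\rd)$ is \emph{controllable with rate $\lambda$} if there is $C\ge1$ such that every $m_*\in\mathscr M$ has a program with
\begin{equation}\label{eq:contr}
\vs(m_t)\le Ce^{-\lambda t}\vs(m_*),\qquad t\ge0.
\end{equation}
\item Put $b(u)\triangleq f(0,\delta_0,u)$. A program is \emph{resting} if $b(v_t)=0$ for almost all $t$, or, equivalently, if it keeps the measure $\delta_0$ fixed.
\end{itemize}
\end{dfn}

\section{Extremal shift}\label{sec:shift}

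This section follows the scheme of~\cite{CLSS}, with the extremal shift along an optimal plan as in~\cite{Averboukh,Volkov}. We include the proofs because we have to keep track of the rate.

\begin{lmm}\label{lmm:level}
Let $\rho,T>0$, $C\ge1$ and $q\in(0,1)$. Suppose that every point of $\ball_\rho$ is the origin of a trajectory $\mu$ with
\begin{equation}\label{eq:ref}
\max_{t\le T}\vs(\mu_t)\le C\rho,\qquad \vs(\mu_T)\le q\rho/2.
\end{equation}
Then there are a function $V\ge-T$ on $\pp_2(\rd)$, a feedback $k$ and $h_0>0$ such that
\begin{enumerate}
\item the set $\Omega\triangleq\{V\le0\}$ satisfies $\ball_\rho\subseteq\Omega\subseteq\ball_{(C+1)\rho}$;
\item for $m\in\Omega\setminus\ball_{q\rho}$, the trajectory from $m$ with the constant control $k(m)$ satisfies
\[
V(m_h)\le V(m)-\frac{T}{T+1}\,h,\qquad 0\le h\le h_0.
\]
\end{enumerate}
\end{lmm}

\begin{proof}
Define $K$ by $Ke^{-4LT}(q\rho/4)^2=T+1$. Let $V(m)$ be the infimum of
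\[
J(m,\mu,s)\triangleq Ke^{-4Ls}W_2^2(m,\mu_s)-s
\]
over $s\in[0,T]$ and all trajectories satisfying~\eqref{eq:ref}. Then $V$ is locally Lipschitz, $V\ge-T$, and $V\le0$ on $\ball_\rho$. The inequality $J(m,\mu,s)\le1$ implies $W_2(m,\mu_s)\le q\rho/4$. This proves the first statement.

Let $m\in\Omega\setminus\ball_{q\rho}$ and $J(m,\mu,s)\le1$. Then $\vs(\mu_s)>3q\rho/4$. Since speeds are bounded on $\ball_{C\rho}$, we have $s\le T-h_1$, where $h_1\in(0,1]$ does not depend on $m,\mu,s$. Take an optimal plan $\pi$ between $m$ and $\mu_s$, and let $u$ minimize $\int(x-y)\cdot f(x,m,u)\,\pi(dxdy)$. Denote by $m^u$ the trajectory from $m$ with this control, and by $v$ the program of $\mu$. For $h\le h_1$, expanding both flows to first order in $L^2(\pi)$ gives
\begin{multline*}
W_2^2(m^u_h,\mu_{s+h})\le W_2^2(m,\mu_s)+C'h^2\\
+2\int_s^{s+h}\!\!\int(x-y)\cdot\big(f(x,m,u)-f(y,\mu_s,v_t)\big)\,\pi(dxdy)\,dt,
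\end{multline*}
with $C'$ independent of $m,\mu,s$. Replacing $u$ by $v_t$ does not decrease the last term. By Assumption~\ref{ass:lip}, this term is therefore at most $4LhW_2^2(m,\mu_s)$. Hence
\[
V(m_h^u)\le J(m^u_h,\mu,s+h)\le J(m,\mu,s)-h+KC'h^2.
\]
Apply this along a minimizing sequence for $V(m)$, and let $k(m)$ be a limit point of the resulting controls. By continuity, $V(m_h^{k(m)})\le V(m)-h+KC'h^2$ for all $h\le h_1$. It remains to take $h_0\le h_1$ with $KC'h_0\le1/(T+1)$.
\end{proof}

\begin{prp}\label{prp:shift}
Let $R\in(0,\infty]$ and $0<\lambda'<\lambda$.
\begin{enumerate}
\item If a feedback is s-stabilizing with rate $\lambda$ on $\ball_R$, then $\ball_R$ is controllable with rate $\lambda$.
\item If $\ball_R$ is controllable with rate $\lambda$, then some feedback is s-stabilizing with rate $\lambda'$ on $\ball_R$.
\end{enumerate}
\end{prp}

\begin{proof}
For the first statement, take uniform partitions whose steps tend to zero, and a limit point in $\vv_\infty$ of the resulting controls.

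For the second statement, choose $T$ with $q\triangleq2Ce^{-\lambda T}\le e^{-\lambda'(T+1)}$. Put $\rho_p=Rq^p$, $p\ge0$, if $R<\infty$, and $\rho_p=q^p$, $p\in\mathbb Z$, otherwise. Lemma~\ref{lmm:level} with $\rho=\rho_p$ provides $V_p,\Omega_p,k_p,h_p$. The \emph{index} of $m\in\bigcup_p\Omega_p$ is the largest $p$ with $m\in\Omega_p$; the index of $\delta_0$ is $\infty$. Set $k(m)=k_p(m)$ if $m$ has finite index $p$, and define $k$ arbitrarily elsewhere. A measure of index $p$ is not in $\ball_{q\rho_p}\subseteq\Omega_{p+1}$, so the second statement of the lemma applies to it.

Fix $r>0$ and a ball $\ball_{\rho_{p_0}}$ of initial measures. Choose $p_0<p_1<p_2$ with
\[
(C+1)\rho_{p_1}\le r,\qquad (C+1)\rho_{p_2}\le\rho_{p_1}/2.
\]
Let $h\le\min\{h_p:p_0\le p<p_2\}$ be so small that no trajectory from $\ball_{\rho_{p_1}/2}$ leaves $\ball_{\rho_{p_1}}$ within time $h$. Consider a partition with steps at most $h$.

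A step that starts with index $j\in[p_0,p_2)$ stays in $\Omega_j$. A step that starts with index at least $p_2$ stays in $\ball_{\rho_{p_1}}$. Consequently, once the index at a partition time is at least $p_1$, this remains true, and $\vs(m_t)\le r$ from then on. Before that, the index at partition times does not decrease. The steps that start with a given index $j<p_1$ last at most $T+1$ in total, because $V_j$ stays in $[-T,0]$.

Let $\rho_{p+1}<\vs(m_*)\le\rho_p$. If $t$ belongs to a step that starts with index $j<p_1$, then $t\le(j-p+1)(T+1)$. Therefore
\[
\vs(m_t)\le(C+1)\rho_j\le(C+1)q^{-2}e^{-\lambda't}\vs(m_*).\qedhere
\]
\end{proof}

\section{Reduced system}\label{sec:red}

We now require differentiability at the single point $(0,\delta_0)$.

\begin{ass}\label{ass:diff}
There are continuous maps $A_0,A_1:U\to\rr^{d\times d}$ and a non-decreasing function $\omega$ with $\omega(0+)=0$ such that
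\[
|f(x,m,u)-b(u)-A_0(u)x-A_1(u)\bar m|\le\big(|x|+\vs(m)\big)\,\omega\big(|x|+\vs(m)\big).
\]
\end{ass}

By Assumption~\ref{ass:lip}, $\|A_0\|,\|A_1\|\le L$, and we may take $\omega\le2L$.

\begin{rmk}
Assumption~\ref{ass:diff} holds for $f(x,m,u)=\int G(x,y,u)\,m(dy)$ if $G$ is continuous, Lipschitz in $(x,y)$ and differentiable at $(0,0)$, both uniformly in $u$. Indeed, for every $\eta>0$ the Taylor remainder of $G$ is at most $\eta(|x|+|y|)+C_\eta(|x|^2+|y|^2)$.
\end{rmk}

\begin{dfn}
Put $g(y,u)\triangleq f(y,\delta_0,u)-b(u)$. The \emph{reduced system} is
\begin{equation}\label{eq:red}
\dot z=b(v_t)+\big(A_0(v_t)+A_1(v_t)\big)z,\qquad \dot y=g(y,v_t).
\end{equation}
Its flows are denoted by $Z_t$ and $Y_t$. The fundamental matrix of $\dot\xi=A_0(v_t)\xi$ is denoted by $\Phi_t$. The dependence on $v$ is left implicit.
\end{dfn}

Since $g(0,u)=0$, Gronwall's inequality gives, uniformly in $v\in\vv_T$ and $t\le T$,
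\begin{equation}\label{eq:Y}
|Y_t(y)|\le e^{Lt}|y|,\qquad |Y_t(y)-\Phi_ty|=o(|y|)\quad\text{as }y\to0.
\end{equation}

The next lemma shows that the reduced system governs the distance to the target. In general, $Y_t$ cannot be replaced by $\Phi_t$ in it.

\begin{lmm}\label{lmm:split}
Let Assumption~\ref{ass:diff} hold. For all $T,M,\eta>0$ there is $\rho>0$ with the following property. Let $m_*\in\ball_\rho$, $|z-\bar m_*|\le\vs(m_*)^2$ and $v\in\vv_T$. Suppose that
\begin{equation}\label{eq:alt}
\max_{t\le T}|Z_t(z)|\le M\vs(m_*)\qquad\text{or}\qquad\max_{t\le T}\vs(m_t)\le M\vs(m_*).
\end{equation}
Then $|\vs(m_t)-S_t|\le\eta\,\vs(m_*)$ for all $t\le T$, where
\[
S_t\triangleq\Big(|Z_t(z)|^2+\int|Y_t(x-z)|^2\,m_*(dx)\Big)^{1/2}.
\]
\end{lmm}

\begin{proof}
Write $\vs=\vs(m_*)$. If $\vs=0$, the program is resting and there is nothing to prove. Let $0<\vs\le1$, and assume first the left inequality in~\eqref{eq:alt}. The symbols $O$ and $o$ refer to $\vs\to0$ and are uniform in $m_*,z,v,t$.

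Put $z_t=Z_t(z)$, $y_t(x)=Y_t(x-z)$ and $\bar y_t=\int y_t\,dm_*$. By~\eqref{eq:Y}, $\|y_t\|_{L^2(m_*)}=O(\vs)$. Moreover,
\[
|g(y,u)-A_0(u)y|\le\omega(\sqrt\vs)\,|y|+2L|y|^2/\sqrt\vs .
\]
Hence $\frac{d}{dt}\bar y_t=A_0(v_t)\bar y_t+o(\vs)$. Since $|\bar y_0|\le\vs^2$, we get $\bar y_t=o(\vs)$.

Put $p_t=z_t+y_t$ and $\mu_t=p_t\sharp m_*$. Then
\begin{equation}\label{eq:mu}
\vs(\mu_t)=O(\vs),\qquad\bar\mu_t=z_t+o(\vs),\qquad\vs(\mu_t)^2=S_t^2+2z_t\cdot\bar y_t=S_t^2+o(\vs^2).
\end{equation}
The defect of $p_t$ in equation~\eqref{eq:char} is
\begin{align*}
\Delta_t&\triangleq f(p_t,\mu_t,v_t)-\dot p_t\\
&=f(z_t+y_t,\mu_t,v_t)-f(y_t,\delta_0,v_t)-\big(A_0(v_t)+A_1(v_t)\big)z_t.
\end{align*}
By Assumption~\ref{ass:lip}, $\sup_x|\Delta_t(x)|=O(\vs)$. Fix $K>0$. On the set $\{|y_t|\le K\vs\}$, we expand both values of $f$ by Assumption~\ref{ass:diff} and obtain
\[
\Delta_t=A_1(v_t)(\bar\mu_t-z_t)+o(\vs)=o(\vs).
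\]
The complement of this set has $m_*$-measure $O(K^{-2})$. As $K$ is arbitrary, $\|\Delta_t\|_{L^2(m_*)}=o(\vs)$. Since $p_0=X_0$, Gronwall's inequality yields $\|X_t-p_t\|_{L^2(m_*)}=o(\vs)$. Together with~\eqref{eq:mu}, this proves the claim.

The estimate at time $t$ used the bound on $Z$ only on $[0,t]$. Now assume the right inequality in~\eqref{eq:alt}, with $\eta\le1$. Apply the case already proved, with $M+2$ in place of $M$, on the largest interval $[0,t']\subseteq[0,T]$ where $|Z_t(z)|\le(M+2)\vs$. On this interval $|Z_t(z)|\le S_t\le(M+1)\vs$, so $t'=T$.
\end{proof}

\section{Local stabilization by the barycenter}\label{sec:bary}

Assumption~\ref{ass:diff} is in force in this section.

\begin{dfn}\label{dfn:law}
A \emph{barycentric law} with period $T$ is a Borel map $\rd\ni z\mapsto\PP_z\in\pp(\vv_T)$. At time $nT$, the controller reads $z=\bar m_{nT}$, draws a program from $\PP_z$, and applies it to all particles for one period. The law \emph{has rate $\lambda>0$} if there are $\rho,M>0$ such that, for all $m_*\in\ball_\rho$,
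\begin{equation}\label{eq:law}
\EE\,\vs(m_T)^2\le e^{-2\lambda T}\vs(m_*)^2,\qquad\max_{t\le T}\vs(m_t)\le M\vs(m_*)\quad\text{a.s.}
\end{equation}
\end{dfn}

\begin{rmk}\label{rmk:mart}
Under~\eqref{eq:law}, the sequence $e^{2\lambda nT}\vs(m_{nT})^2$, stopped when $m_{nT}$ first leaves $\ball_\rho$, is a non-negative supermartingale. Let $K\ge1$ and $K\vs(m_*)\le\rho$. By the maximal inequality, with probability at least $1-K^{-2}$,
\[
\vs(m_t)\le KMe^{-\lambda(t-T)}\vs(m_*)\quad\text{for all }t\ge0.
\]
\end{rmk}

We construct barycentric laws from the reduced system. Call $\PP\in\pp(\vv_T)$ \emph{$(M,a)$-admissible at $z$} if
\begin{gather}
\max_{t\le T}|Z_t(z)|\le M|z|,\qquad|Z_T(z)|\le a|z|\qquad\PP\text{-a.s.},\label{eq:admz}\\
\int|Y_T(y)|^2\,d\PP\le a^2|y|^2\qquad\text{for all }y\in\rd.\label{eq:admy}
\end{gather}

\begin{lmm}\label{lmm:law}
Let $\lambda>0$ and $0<a<e^{-\lambda T}$. If an $(M,a)$-admissible measure on $\vv_T$ exists at every sufficiently small $z\ne0$, then there is a barycentric law with rate $\lambda$.
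\end{lmm}

\begin{proof}
Fix a small $r>0$. The pairs $(z,\PP)$ with $|z|\le r$ that satisfy~\eqref{eq:admz} and~\eqref{eq:admy} form a compact set. Its projection is thus the whole ball $\{|z|\le r\}$, including $z=0$. A compact subset of a product of metric spaces has a Borel selector over its projection~\cite{Kechris}. Let $\PP_z$ be such a selector, extended by a constant for $|z|>r$.

Let $\vs(m_*)$ be small and $z=\bar m_*$. Then
\[
\EE S_T^2\le a^2|z|^2+a^2\int|x-z|^2\,m_*(dx)=a^2\vs(m_*)^2,
\]
and $S_t\le(M+e^{LT})\vs(m_*)$ a.s. Lemma~\ref{lmm:split} with $\eta=e^{-\lambda T}-a$ and Minkowski's inequality give~\eqref{eq:law}.
\end{proof}

For a fixed program and a fixed barycenter, $S_T^2$ is affine in $m_*$. This allows us to use the minimax theorem, although equation~\eqref{eq:sys} is nonlinear.

\begin{lmm}\label{lmm:adm}
Let some ball $\ball_R$ be controllable with rate $\lambda$ and constant $C$. Let $T>0$ and $a=Ce^{-\lambda T}$. Then a $(3C,5a)$-admissible measure on $\vv_T$ exists at every sufficiently small $z\ne0$.
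\end{lmm}

\begin{proof}
Let $\vv(z)$ be the compact set of programs with $\max_t|Z_t(z)|\le3C|z|$ and $|Z_T(z)|\le5a|z|$. Take non-zero points $y_1,\dots,y_n$ and weights $\alpha_j\ge0$ of sum one. By Lemma~\ref{lmm:minimax}, it suffices to find $v\in\vv(z)$ with
\begin{equation}\label{eq:goal}
\sum_j\alpha_j\frac{|Y_T(y_j)|^2}{|y_j|^2}\le25a^2.
\end{equation}
The smallness conditions on $z$ below do not depend on the points or the weights.

Put $y_j'=y_j\max\{1,|z|/|y_j|\}$ and $\beta_j=\alpha_j|z|^2/|y_j'|^2\le\alpha_j$. Consider the probability
\[
m_*=\Big(1-\sum_j\beta_j\Big)\delta_z+\sum_j\frac{\beta_j}2\big(\delta_{z+y_j'}+\delta_{z-y_j'}\big).
\]
It satisfies $\bar m_*=z$ and $\vs(m_*)=\sqrt2|z|$. Let $v$ be a program for which~\eqref{eq:contr} holds. For small $z$, Lemma~\ref{lmm:split} with $M=C$ and $\eta=a$ gives
\[
S_t\le2\sqrt2\,C|z|,\qquad S_T\le2\sqrt2\,a|z|.
\]
Hence $v\in\vv(z)$, and
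\[
\sum_j\alpha_j\frac{|Y_T(y_j')|^2}{|y_j'|^2}=\frac1{|z|^2}\sum_j\beta_j|Y_T(y_j')|^2\le\frac{2S_T^2}{|z|^2}\le16a^2.
\]
If $y_j'\ne y_j$, these two vectors have the same direction and norms at most $|z|$. By~\eqref{eq:Y}, the ratios $|Y_T(y_j)|/|y_j|$ and $|Y_T(y'_j)|/|y'_j|$ then differ by at most $a$, provided that $z$ is small. Minkowski's inequality yields~\eqref{eq:goal}.
\end{proof}

We can now answer the first question.

\begin{thm}\label{thm:bary}
Let Assumptions~\ref{ass:lip} and~\ref{ass:diff} hold, and let $0<\lambda'<\lambda$.
\begin{enumerate}
\item If some feedback is locally s-stabilizing with rate $\lambda$, then there is a barycentric law with rate $\lambda'$.
\item If there is a barycentric law with rate $\lambda$, then some feedback is locally s-stabilizing with rate $\lambda'$.
\end{enumerate}
In particular, the two classes of controllers have the same supremum of rates.
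\end{thm}

\begin{proof}
In the first case, some ball is controllable with rate $\lambda$ by Proposition~\ref{prp:shift}. Choose $T$ with $5Ce^{-\lambda T}<e^{-\lambda'T}$, and apply Lemmas~\ref{lmm:adm} and~\ref{lmm:law}.

In the second case, every $m_*\in\ball_\rho$ has a program with $\vs(m_T)\le e^{-\lambda T}\vs(m_*)$ and $\max_{t\le T}\vs(m_t)\le M\vs(m_*)$. Concatenation shows that $\ball_\rho$ is controllable with rate $\lambda$. Proposition~\ref{prp:shift} provides the feedback.
\end{proof}

\section{Test by finitely many particles}\label{sec:test}

In this section, we keep Assumption~\ref{ass:diff} and add a condition at infinity. It also fixes a number $N$.

\begin{ass}\label{ass:inf}
One of the following holds.
\begin{enumerate}
\item[(a)] The field is \emph{confining}:
\[
\limsup_{|x|\to\infty}\ \max_{u\in U}\frac{x\cdot f(x,\delta_0,u)}{|x|^2}<0 .
\]
In this case $N\triangleq d+1$.
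\item[(b)] The field is \emph{asymptotically linear}: $f(x,\delta_0,u)=A_\infty(u)x+o(|x|)$ as $|x|\to\infty$, uniformly in $u$, with a continuous $A_\infty$. In this case $N\triangleq2d+1$.
\end{enumerate}
\end{ass}

In case (b), let $\Psi_t$ be the fundamental matrix of $\dot\xi=A_\infty(v_t)\xi$. For every $\eta>0$ we have $|g(y,u)-A_\infty(u)y|\le\eta|y|+C_\eta$. Hence, uniformly in $v\in\vv_T$,
\begin{equation}\label{eq:Psi}
|Y_T(y)-\Psi_Ty|=o(|y|)\quad\text{as }|y|\to\infty.
\end{equation}
In case (a), we set $\Psi_t=0$ and do not use~\eqref{eq:Psi}.

The criterion consists of two conditions.
\begin{itemize}
\item[(L)] There are $T,r>0$ and $M\ge1$ such that every $z$ with $|z|\le r$ has a program $v\in\vv_T$ for which
\[
\max_{t\le T}|Z_t(z)|\le M|z|,\quad|Z_T(z)|\le\tfrac12|z|,\quad\|\Phi_T\|\le\tfrac14,\quad\|\Psi_T\|\le\tfrac14.
\]
\item[(R)] For all $y\in\rd$ and $\eps>0$, there are a resting program and a time $t$ with $|Y_t(y)|<\eps$.
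\end{itemize}
Condition (L) concerns linearized equations only. Condition (R) is global: a single massless particle can be brought back from anywhere while the rest of the population stays at the target.

\begin{lmm}\label{lmm:nec}
If, for some $R>0$, the set of measures in $\ball_R$ supported by at most $N$ points is controllable with a positive rate, then \textup{(L)} and \textup{(R)} hold.
\end{lmm}

\begin{proof}
Let $C,\lambda$ be as in~\eqref{eq:contr}. Choose $T$ so that $a\triangleq Ce^{-\lambda T}$ satisfies $2a\sqrt{2d+2}\le1/5$. Let $\xi_0,\dots,\xi_d$ be the vertices of a regular simplex with $\sum_i\xi_i=0$ and $\frac1{d+1}\sum_i\xi_i\xi_i^\top=I$. For small $z\ne0$, put
\[
m_*=\frac{1-d\beta}{d+1}\sum_{i=0}^d\delta_{z+|z|\xi_i}+\beta\sum_{i=1}^d\delta_{z+e_i/|z|},
\]
where $\beta=0$ in case (a) and $\beta=|z|^4$ in case (b). This measure is supported by at most $N$ points. For small $z$,
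\[
|z|\le\vs(m_*)\le\sqrt{2d+2}\,|z|,\qquad|\bar m_*-z|\le\sqrt d\,|z|^3\le\vs(m_*)^2.
\]
Take a program satisfying~\eqref{eq:contr}. Lemma~\ref{lmm:split} with $\eta=a$ gives $S_t\le2C\sqrt{2d+2}\,|z|$ and $S_T\le|z|/5$. On the other hand, by~\eqref{eq:Y} and~\eqref{eq:Psi},
\[
S_T^2=|Z_T(z)|^2+|z|^2\big(\|\Phi_T\|_F^2+\|\Psi_T\|_F^2+o(1)\big)\quad\text{as }z\to0.
\]
This proves the inequalities of (L) for small $z\ne0$. A limit point of these programs serves for $z=0$.

To prove (R), take $m_*^\eps=(1-\eps)\delta_0+\eps\delta_y$ with small $\eps$, and a program $v^\eps$ satisfying~\eqref{eq:contr}. Since $\vs(m_*^\eps)=\sqrt\eps|y|$, the light particle obeys $|X_t(y)|\le Ce^{-\lambda t}|y|$. Let $v$ be a limit point of $v^\eps$ as $\eps\to0$. It keeps $\delta_0$ fixed, so it is resting, and the limit motion of the light particle is $Y_t(y)$. Thus $|Y_t(y)|\le Ce^{-\lambda t}|y|$.
\end{proof}

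For the converse, we alternate random attempts to collect distant particles with long phases of contraction. The contraction protects the particles that have already been collected.

\begin{lmm}\label{lmm:suff}
If \textup{(L)} and \textup{(R)} hold, then there is a barycentric law with a positive rate.
\end{lmm}

\begin{proof}
For $|z|\le r$, fix a program $v^z$ as in (L). The program $v^0$ is resting. There are $\gamma\in[1/2,1)$ and $0<r_0<R_0$ such that, for all the programs $v^z$,
\begin{equation}\label{eq:good}
|Y_T(y)|\le\gamma|y|\ \text{ if }|y|\le r_0,\qquad|Y_T(y)|\le\max\{\gamma|y|,R_0\}\ \text{ for all }y.
\end{equation}
The first inequality follows from~\eqref{eq:Y}. In case (b), the second follows from~\eqref{eq:Psi} and~\eqref{eq:Y}. In case (a), it follows from an estimate $y\cdot g(y,u)\le c_1-c_2|y|^2$ with $c_2>0$.

By (R) and compactness, there are resting programs $w_1,\dots,w_J$ such that every $y$ with $|y|\le R_0$ is carried by at least one of them into $\{|y|<r_0e^{-LT}\}$. Extend each $w_j$ by an initial part of $v^0$ to a length that is a multiple of $T$. Then append copies of $v^0$ until all the programs have the same length $T_1$. By~\eqref{eq:Y} and~\eqref{eq:good}, every $y$ with $|y|\le R_0$ now satisfies $|Y_{T_1}(y)|\le r_0$ for at least one $w_j$.

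Put $\Lambda=e^{2LT_1}$ and $r_1=r_0/\Lambda$, and choose $n$ with $\gamma^n\Lambda\le1/2$. Since $w_j$ is resting, it increases $|z|$ and $|y|$ in~\eqref{eq:red} by a factor of at most $\Lambda$.

A \emph{round} consists of the following actions. Draw $j$ uniformly from $\{1,\dots,J\}$, independently of the past, and run $w_j$. Then, $n$ times in succession, run the program $v^{z'}$, where $z'$ is the current value of the first variable of~\eqref{eq:red}. If initially $|z|\le r/\Lambda$, the round is well defined. During the round, the norm of the first variable is at most $M\Lambda|z|$, and at its end it is at most $|z|/2$. The transition $y\mapsto y'$ of the second variable has three properties:
\begin{enumerate}
\item $|y'|\le|y|/2$ if $|y|\le r_1$;
\item $|y'|\le\max\{|y|/2,R_0\}$ for all $y$;
\item if $|y|\le R_0$, then $|y'|\le\gamma^nr_0\le r_1$ with conditional probability at least $1/J$.
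\end{enumerate}

Run $3\ell$ rounds from $(z,y)$, and denote the final value of the second variable by $y''$. The resulting random program depends on $z$ but not on $y$. If $|y|\le r_1$ or $|y|\ge2^\ell R_0$, the first two properties give $|y''|\le2^{-\ell}|y|$. For any other $y$, the norm is at most $R_0$ after round $\ell$ and after all later rounds. With probability at least $1-(1-1/J)^\ell$, it is at most $r_1$ after round $2\ell$, and it is then halved $\ell$ more times. Since $|y|>r_1$ in this case, we obtain, for all $y$,
\[
\EE|y''|^2\le\Big(4^{-\ell}+(1-1/J)^\ell R_0^2/r_1^2\Big)|y|^2.
\]
For large $\ell$, the distribution of the program is therefore $(M\Lambda,1/2)$-admissible at $z$, whenever $|z|\le r/\Lambda$. Lemma~\ref{lmm:law} completes the proof.
\end{proof}

This gives the answer to the second question.

\begin{thm}\label{thm:test}
Let Assumptions~\ref{ass:lip}, \ref{ass:diff} and~\ref{ass:inf} hold. Thus $N=d+1$ for a confining field and $N=2d+1$ for an asymptotically linear one. The following statements are equivalent:
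\begin{enumerate}
\item some feedback is locally s-stabilizing with a positive rate;
\item for some $R>0$, the set of measures in $\ball_R$ supported by at most $N$ points is controllable with a positive rate;
\item conditions \textup{(L)} and \textup{(R)} hold;
\item there is a barycentric law with a positive rate.
\end{enumerate}
\end{thm}

\begin{proof}
The implications $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$ follow, in this order, from Proposition~\ref{prp:shift}, Lemma~\ref{lmm:nec}, Lemma~\ref{lmm:suff} and Theorem~\ref{thm:bary}.
\end{proof}

\section{Global stabilization}\label{sec:global}

A barycentric law cannot tell $\delta_0$ from a widely spread measure with zero mean. For dissipative fields, one more bit of information per period is enough.

Let a barycentric law satisfy~\eqref{eq:law} on $\ball_\rho$, and let $\mathsf Q\in\pp(\vv_T)$ have full support. The \emph{extended law} draws the program from $\PP_{\bar m_{nT}}$ if $m_{nT}\in\ball_\rho$, and from $\mathsf Q$ otherwise.

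\begin{thm}\label{thm:global}
Let Assumption~\ref{ass:lip} hold, and let a barycentric law have rate $\lambda$. Suppose that
\begin{enumerate}
\item $x\cdot f(x,m,u)\le c_1-c_2|x|^2+c_3\vs(m)^2$ for all $x,m,u$, where $c_1>0$ and $c_2>c_3\ge0$;
\item for all $m_*$ and $r>0$, some program gives $\vs(m_t)\le r$ for all large $t$.
\end{enumerate}
Then, under the extended law, $\sup_{t\ge0}e^{\lambda t}\vs(m_t)<\infty$ almost surely, for every $m_*\in\pp_2(\rd)$.
\end{thm}

The second hypothesis holds for every equation that is s-stabilizable at $\delta_0$ in the sense of~\cite{Volkov}.

\begin{proof}
Fix $m_*$. Integrating the first hypothesis against $m_t$ bounds $\vs(m_t)$ uniformly in time and in the program. The same hypothesis then gives $|X_t(x)|\le e^{-c_2t}|x|+R_1$ for some $R_1$. Thus, uniformly in the program, $m_t$ approaches the compact set $\mathscr K$ of probabilities supported in $\{|x|\le R_1\}$.

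Every measure in $\mathscr K$ can be brought into $\{\vs<\rho\}$ in a whole number of periods. This persists under small changes of the measure and of the program. By compactness, there are a neighborhood $\mathscr O$ of $\mathscr K$, an integer $n_0$ and $p>0$ with the following property: from any point of $\mathscr O$, the sequence $m_{nT}$ visits $\ball_\rho$ within $n_0$ periods with probability at least $p$. Hence it visits $\ball_\rho$ infinitely often almost surely.

Consider the supermartingale of Remark~\ref{rmk:mart}, started at a visit. Its initial value is at most $\rho^2$, and its value upon exit exceeds $e^{2\lambda T}\rho^2$. The conditional probability of an exit is thus at most $e^{-2\lambda T}<1$. Consequently, almost surely $m_{nT}$ stays in $\ball_\rho$ from some time on. A non-negative supermartingale is almost surely bounded, so $e^{\lambda nT}\vs(m_{nT})$ is bounded. The second inequality in~\eqref{eq:law} covers the intermediate times.
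\end{proof}

If the particles do not interact, no observation is needed. Assumptions~\ref{ass:diff} and~\ref{ass:inf} are not required either.

\begin{thm}\label{thm:blind}
Let $f=f(x,u)$ satisfy Assumption~\ref{ass:lip}, and let some feedback be locally s-stabilizing with rate $\lambda$. Then, for every $\lambda'\in(0,\lambda)$, there are $T,C'>0$ and $\PP\in\pp(\vv_T)$ such that independent draws from $\PP$ give
\[
\EE\,\vs(m_t)^2\le C'e^{-2\lambda't}\vs(m_*)^2\qquad\text{for all }m_*\in\pp_2(\rd),\ t\ge0.
\]
Moreover, some feedback is globally s-stabilizing with rate $\lambda'$.
\end{thm}

\begin{proof}
By Proposition~\ref{prp:shift}, some ball is controllable with rate $\lambda$ and a constant $C$. Take $\lambda''\in(\lambda',\lambda)$ and $T$ with $Ce^{-\lambda T}\le e^{-\lambda''T}$. Given non-zero points $y_1,\dots,y_n$ and weights $\alpha_j\ge0$ of sum one, put
\[
\beta_j=\frac{\eps^2\alpha_j}{|y_j|^2},\qquad m_*^\eps=\Big(1-\sum_j\beta_j\Big)\delta_0+\sum_j\beta_j\delta_{y_j}.
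\]
For small $\eps$, this is a probability with $\vs(m_*^\eps)=\eps$. A program satisfying~\eqref{eq:contr} gives
\[
\sum_j\alpha_j|X_T(y_j)|^2/|y_j|^2\le e^{-2\lambda''T}.
\]
A limit point of these programs as $\eps\to0$ is resting and satisfies the same inequality. Apply Lemma~\ref{lmm:minimax} on the compact set of resting programs. It yields $\PP$ with $\EE|X_T(x)|^2\le e^{-2\lambda''T}|x|^2$ for all $x$.

The flow does not depend on $m_*$, and resting programs satisfy $|X_t(x)|\le e^{Lt}|x|$. Integration in $x$ and iteration prove the first claim. Choosing a suitable realization in each period, we see that $\pp_2(\rd)$ is controllable with rate $\lambda''$. Proposition~\ref{prp:shift} gives the second claim.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exm}[$d$ particles are not enough]
Let $U$ be the unit sphere of $\rd$. Take a smooth compactly supported $\psi:\rr\to\rr$ with $\psi(s)=s$ near zero, and put
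\[
f(x,m,u)=-x+d\,\psi\big(u\cdot(x-\bar m)\big)\,u.
\]
This field is confining and satisfies Assumptions~\ref{ass:lip} and~\ref{ass:diff}. A measure supported by at most $d$ points lies in an affine hyperplane. If the control is a unit normal of this hyperplane, then $\vs(m_t)=e^{-t}\vs(m_*)$. However, $A_0(u)=-I+d\,uu^\top$ has zero trace. Hence $\det\Phi_T=1$ for every program, and (L) fails. No feedback is locally s-stabilizing with a positive rate.
\end{exm}

\begin{exm}[randomization is needed]
Let $d\ge2$, and let $U$ be the closed unit ball. Take a smooth non-increasing function $\varphi$ on $[0,\infty)$ that is constant near zero, vanishes on $[1,\infty)$, and satisfies $\varphi'(1/2)=-4$. Put
\begin{gather*}
H(x)=\tfrac12|x|^2+\varphi(|x-2e_1|)+\varphi(|x+2e_1|),\\
f(x,u)=-\nabla H(x)+u\tanh x_1.
\end{gather*}
The field is smooth, confining and odd in $x$. All programs are resting, and (L) holds with $u=0$.

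The origin is the only local minimum of $H$. Indeed, all other critical points lie in the two balls $\{|x\mp2e_1|<1\}$, and by symmetry it suffices to consider the ball around $2e_1$. On the segment $(e_1,2e_1]$, the function $H$ strictly decreases towards the origin. At any other point of the ball, it strictly decreases under a rotation about $2e_1$ towards this segment.

To verify (R), let $y^*$ minimize $H$ on the closure of the set reachable from $y$. This closure is compact and forward invariant under all programs. The control $u=0$ shows that $\nabla H(y^*)=0$. If $y^*\ne0$, then $\tanh y_1^*\ne0$, so all nearby points are reachable from $y^*$ along segments. Then $y^*$ would be a local minimum of $H$. Hence $y^*=0$. By Theorems~\ref{thm:test} and~\ref{thm:blind}, the equation is globally s-stabilizable with a positive rate.

Now consider any deterministic controller that observes only the history of the barycenter. The measures
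\[
m_*=(1-\eps)\delta_0+\tfrac\eps2(\delta_x+\delta_{-x})
\]
keep zero barycenter under every program. So the controller applies one and the same program to all of them. On the boundary of $D=\{|x-2e_1|\le1/2\}$, the outward component of $f$ is at least $4-5/2-1>0$. Therefore the non-empty compact sets $X_t^{-1}(D)$ decrease in $t$ and have a common point $x$. For this $x$ and all $t$,
\[
\tfrac32\sqrt\eps\le\vs(m_t)\le\tfrac52\sqrt\eps .
\]
The controller thus fails on measures arbitrarily close to $\delta_0$. For small $\eps$, the additional bit of Theorem~\ref{thm:global} does not help it.
\end{exm}

\begin{exm}[the barycenter is needed]
Let $U$ be the closed unit ball, let $\chi$ be the projection onto it, and put $f(x,m,u)=-x+2\chi(\bar m)+u$. The reduced system is $\dot z=z+u$, $\dot y=-y$, so (L) and (R) hold. Under a common program, the particles of the trajectories from $\delta_z$ and $\delta_{-z}$ differ by $2e^tz$ as long as they stay in the unit ball. Hence~\eqref{eq:law} forces $\PP_z\ne\PP_{-z}$ for all small $z\ne0$.
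\end{exm}

\begin{exm}[the hypotheses of Theorem~\ref{thm:test} are needed]
Let $d=2$, and let $U$ be the set of $1$-Lipschitz functions with zero mean on the unit circle. Consider two radial fields, written in polar coordinates $(r,\vartheta)$:
\[
\dot r=u(\vartheta)\,r-3(r-1)_+,\qquad\qquad\dot r=u(\vartheta)(r-1)_+-\min\{r,1\}.
\]
Both satisfy Assumption~\ref{ass:lip}. The first is confining, since $|u|\le2$. The second satisfies Assumption~\ref{ass:diff}.

Given $n$ directions, let $u$ be the distance to them minus its mean. In these directions $u\le-c_n$, where $c_n\in(0,1]$ depends only on $n$. So, for both fields and every $n$, the measures supported by at most $n$ points are controllable with rate $c_n$.

Now fix $T$, and let $m_*=(1-\eps)\delta_0+\eps\sigma_r$, where $\sigma_r$ is uniform on the circle of radius $r$. Let $r\to0$ for the first field and $r\to\infty$ for the second. The ratio of the final radius to the initial one tends to $\exp\int_0^T\!\int u(\vartheta)\,v_t(du)\,dt$, uniformly in $\vartheta$ and $v$. The exponent has zero mean in $\vartheta$. By Jensen's inequality, a suitable $r$ gives $\vs(m_T)\ge\vs(m_*)/2$ for all programs and all $\eps$. Since $T$ and $\eps$ are arbitrary, neither equation is locally s-stabilizable with a positive rate. Thus, if either Assumption~\ref{ass:diff} or Assumption~\ref{ass:inf} is dropped, no finite number of particles decides stabilizability.
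\end{exm}

\end{document}
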